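# A Sharp Threshold for the Query Relevance and Coverage of Log Determinant Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular Mutual Information (SMI) is used to retrieve data that resembles a query set. Its log determinant instantiation, LOGDETMI, can give a high score to a subset in which no instance resembles any query. We ask how dissimilar the data must be before this becomes impossible. For a budget $B$, a set of $m$ queries and infinitely divisible similarities, such as the Gaussian kernel in any dimension, there is a sharp threshold at cross similarity $\exp(-\frac12(\sqrt B+\sqrt m)^2)$. On the well-separated side, the largest possible score is exponentially small, and we determine its exact exponent. On the other side, the score can be of order $Bm$, and the optimal subset can consist entirely of untargeted data. We deduce guarantees on query relevance and query coverage that need no assumption on eigenvalues.

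## 1 Introduction

Targeted subset selection asks for a small subset $A$ of a large data pool that matches a set $Q$ of exemplars. A common approach is to maximize the Submodular Mutual Information $I_F(A;Q)=F(A)+F(Q)-F(A\cup Q)$ of a submodular function $F$ [1, 2]. Beck, Pham and Iyer [3] studied what the value of this objective says about the selected subset. For four instantiations, they turned bounds on similarities into bounds on *query relevance* and *query coverage*. They left LOGDETMI open because it requires determinantal estimates.

LOGDETMI raises a question that does not arise for sum-based objectives such as the graph cut instantiation. If every similarity between $A$ and $Q$ is at most $\beta$, the graph cut objective is $O(|A||Q|\beta)$. LOGDETMI instead compares linear combinations of instances, and these can amplify very small similarities. We therefore ask: **how dissimilar to the queries must untargeted data be before LOGDETMI is guaranteed to ignore it?**

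To our knowledge, earlier work does not determine this scale. Iyer, Pham and Majee [4] relate LOGDETMI to Mahalanobis separation under a covariance approximation. The ability of the Gaussian kernel to extrapolate is well known [5, 6], and Yarotsky [5] estimates the conditional variance at one point of an interval, up to factors exponential in the number of observations. The closest result for two sets is due to Nazarov and Sodin [7, Claim 3.3]. For the Gaussian entire function of one complex variable, they bound the correlation between two groups at distance $R$, with $k$ points in total, by $C(k)e^{-(R-\Delta(k))^2/2}$. Their constants come from a compactness argument and are not explicit.

We find the critical separation and the exact decay exponent, uniformly in the dimension. For the Gaussian kernel, the critical distance between $B$ points and $m$ points is $\sqrt B+\sqrt m$. The main work is the upper bound, which must hold when both sets are arranged arbitrarily. Its proof borrows two devices from quantum state discrimination: sequential elimination of hypotheses [8], and the reduction of nearly orthogonal states to lists of size two [9, 10]. The examples showing sharpness lead to a random matrix identity that appears in the work of Deaño and Simm [11].

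## 2 Log Determinant Mutual Information

Following [3], the ground set is split into targeted instances $\mathcal T$ and untargeted instances $\mathcal U$. The query set $Q$ is disjoint from the ground set. Relevance and coverage are measured by
$$\chi=|A\cap\mathcal T|,\qquad \delta^Q_{\rm avg}=\frac1{|Q|}\sum_{i\in Q}\max_{j\in A}s_{ij},$$
where $S=(s_{ij})$ is the similarity matrix. LOGDETMI is
$$I_F(A;Q)=\log\det S_A+\log\det S_Q-\log\det S_{A\cup Q}=-\sum_{k}\log(1-\sigma_k^2).\tag{1}$$
Here $\sigma_1\ge\sigma_2\ge\cdots$ are the canonical correlations, that is, the singular values of $S_A^{-1/2}S_{A,Q}S_Q^{-1/2}$. The second equality is the Schur complement formula.

Positive definiteness alone gives no bound on (1) in terms of cross similarities (Appendix C). We call $S$ **admissible** if it is positive definite, has unit diagonal and entries in $[0,1]$, and is *infinitely divisible* [12]. The last condition means that $(s_{ij}^t)$ is positive semidefinite for every $t>0$. Gaussian, Laplace and rational quadratic kernels on distinct points are admissible, for every bandwidth and dimension. Adding a ridge to the diagonal and rescaling preserves admissibility.

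We say that $A$ and $Q$ are **$\lambda$-separated** if $s_{ij}\le e^{-\lambda/2}$ for all $i\in A$ and $j\in Q$. For the Gaussian kernel $e^{-\|u-v\|^2/2}$, this says that their distance is at least $\sqrt\lambda$. Our question concerns the largest score that separated data can attain:
$$M(B,m,\lambda)=\sup\{I_F(A;Q): S\text{ admissible},\ |A|=B,\ |Q|=m,\ A\text{ and }Q\text{ are }\lambda\text{-separated}\}.$$
Similarities within $A$ and within $Q$ are unrestricted, so all three determinants in (1) may be arbitrarily close to zero.

## 3 Takeaways and Main Results

Write $\lambda_*=(\sqrt B+\sqrt m)^2$. Our findings are the following.

1. Cross similarities alone control LOGDETMI: $M$ is always finite, with an explicit bound (Theorem 1).
2. For $\lambda>\lambda_*$, we have $\log M=-J+O(\lambda^{2/3}\log\lambda)$, where $J$ is the explicit integral in Table 1. The error is uniform in $B$ and $m$ (Theorem 2). This is the main result.
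3. When $\lambda$ is a fixed fraction of $\lambda_*$ below one, $M$ grows like $Bm$ (Theorem 3). The threshold is therefore sharp.
4. The threshold governs selection. Above it, every subset containing a targeted instance beats every subset without one. Below it, the unique optimum can have $\chi=0$, even when $B$ instances with similarity $0.99$ to a query are available (Theorem 4).
5. A fixed positive score certifies coverage $e^{-(1/2+o(1))\lambda_*}$ and no more (Theorems 5 and 6).

**Table 1: Notation**

| Term | Description |
|---|---|
| $B,\ m$ | Sizes of $A$ and $Q$, both at least 1 |
| $\beta_1$ | Upper bound on $\max_{j\in Q}s_{ij}$ for $i\in\mathcal U$ |
| $\alpha_2,\ \beta_2$ | Lower and upper bounds on $\max_{j\in Q}s_{ij}$ for $i\in\mathcal T$ |
| $\lambda_1,\ \lambda_2$ | $2\log(1/\beta_1)$ and $2\log(1/\beta_2)$, where $0<\beta_1\le\beta_2<1$ |
| $\lambda_*$ | $(\sqrt B+\sqrt m)^2$ |
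| $L(\lambda)$ | $-\log\Pr[\mathrm{Poisson}(\lambda/4)\ge B+m-1]$ |
| $J(B,m,\lambda)$ | $\displaystyle\int_{\lambda_*}^{\lambda}\sqrt{(s-B-m)^2-4Bm}\ \frac{ds}{s}$ |
| $W(B,m,\lambda)$ | $-\log\Pr[\lVert G\rVert^2\le\lambda]$, where $G$ is $B\times m$ with independent standard complex Gaussian entries |

Unmarked matrix norms are operator norms, and logarithms are natural.

## 4 LOGDETMI and Query Relevance

We first determine how well an untargeted subset can score, and then draw conclusions about $\chi$. Proofs are in Appendix A.

**Theorem 1.** *If $S$ is admissible and $A,Q$ are $\lambda$-separated, then $-\log(1-\sigma_1^2)\le L(\lambda)$. Consequently $M(B,m,\lambda)\le\min(B,m)\,L(\lambda)$.*

*Near-duplicates within $A$ or within $Q$ cannot make LOGDETMI arbitrarily large.* The bound has no error term, so it can be used at moderate sizes. It becomes small when $\lambda$ is somewhat larger than $4(B+m)$. The next theorem gives the true transition point and decay rate.

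**Theorem 2.** *Let $\lambda>\lambda_*$ and $J=J(B,m,\lambda)$. Then*
$$\frac{e^{-J}}{e^2\lambda^2}\ \le\ M(B,m,\lambda)\ \le\ \exp\!\big(-J+14\lambda^{2/3}\log\lambda\big).$$
*Moreover, $J\ge(\sqrt\lambda-\sqrt B-\sqrt m)^2$.*

If $\lambda\ge(1+\varepsilon)\lambda_*$ for a fixed $\varepsilon>0$, then $J$ is of order $\lambda$, so the two bounds have the same exponent. *At this scale, no arrangement in any dimension scores better than two tight clusters on a line*, which give the lower bound. The function $J$ is also the upper-tail rate of the largest eigenvalue of a complex Wishart matrix [13], although the proof does not use this fact.

**Theorem 3.** *For all $\lambda>0$, we have $M(B,m,\lambda)\ge W(B,m,\lambda)$. There is an absolute constant $C$ such that, for $0<\varepsilon<1$ and $\lambda\le(1-\varepsilon)\lambda_*$,*
$$\frac{\varepsilon^3Bm}{C}-C\ \le\ W(B,m,\lambda)\ \le\ M(B,m,\lambda)\ \le\ 4Bm\log\frac{4(B+m)}{\lambda}.$$

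*As $\lambda$ falls through $\lambda_*$, the best untargeted score changes from exponentially small to order $Bm$.* This happens while every cross similarity is still exponentially small in $B+m$.

**Theorem 4.** *Every admissible dataset and every subset $A$ of size $B$ satisfy*
$$\chi\ \ge\ \frac{I_F(A;Q)-M(B,m,\lambda_1)}{L(\lambda_2)}.\tag{2}$$
*Furthermore, for all $\varepsilon,\alpha\in(0,1)$ there is an $n_0$ with the following properties.*

*(a) If $B+m\ge n_0$, $\alpha_2\ge\alpha$ and $\lambda_1\ge(1+\varepsilon)\lambda_*$, then every $B$-subset with $\chi\ge1$ scores strictly more than every $B$-subset with $\chi=0$.*

*(b) For every $B\ge1$ and $m\ge n_0$, there is a Gaussian-kernel dataset with $|\mathcal T|=|\mathcal U|=B$, $\alpha_2=\beta_2=\alpha$ and $\lambda_1=(1-\varepsilon)\lambda_*$ whose unique optimal $B$-subset is $\mathcal U$.*

Inequality (2) is a relevance bound of the kind studied in [3]. Above the threshold, its correction term is exponentially small. *Part (b) shows that the separation requirement comes from the objective itself*, since below the threshold even exact maximization can miss every targeted instance.

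## 5 LOGDETMI and Query Coverage

Since (1) is symmetric in $A$ and $Q$, the same estimates limit the contribution of queries that $A$ fails to cover. Proofs are in Appendix B.

**Theorem 5.** *Every admissible dataset, every subset $A$ of size $B$ and every $\lambda>0$ satisfy*
$$\delta^Q_{\rm avg}\ \ge\ e^{-\lambda/2}\,\frac{I_F(A;Q)-M(B,m,\lambda)}{m\,L(\lambda_2)}.$$

To make the correction term small, one takes $\lambda$ slightly above $\lambda_*$. The resulting exponential factor cannot be avoided.

**Theorem 6.** *Fix $c>0$. Let $\delta_*(B,m)$ be the infimum of $\delta^Q_{\rm avg}$ over admissible configurations with $|A|=B$, $|Q|=m$ and $I_F(A;Q)\ge c$. As $B+m\to\infty$,*
$$\log\delta_*(B,m)=-\big(\tfrac12+o(1)\big)(\sqrt B+\sqrt m)^2 .$$

*In the worst case, the value of LOGDETMI is an exponentially weak certificate of coverage.* This separates it from the facility location variant FLQMI, whose coverage bounds in [3] are affine in the objective with slope $1/m$. The two functions behave similarly in the experiments of [2], so an explanation of that resemblance needs more information than cross similarities provide.

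## 6 Discussion

Two problems remain. First, we conjecture that $M=W$ for all parameters. We have not proved this. In particular, we do not determine the leading constant below the threshold or the width of the transition. Second, our lower bounds use nearly coincident instances and no ridge. The upper bounds hold for every ridge, but a fixed positive ridge permits stronger bounds at large sizes (Appendix C). It would be useful to know how the threshold moves as the ridge tends to zero.

We have determined the separation at which LOGDETMI stops responding to untargeted data, together with its decay exponent beyond that point. The same quantity, $(\sqrt B+\sqrt m)^2$, decides when maximization must return a targeted instance and how much coverage a positive score certifies.

## Appendix A: Proofs of Query Relevance

For $t>0$, choose unit vectors $\phi_t(i)$ in a finite-dimensional Euclidean space $\mathcal H_t$ with $\langle\phi_t(i),\phi_t(j)\rangle=s_{ij}^t$. Set $\phi_0(i)=1\in\mathbb R$. Let $V_t(X)$ be the span of $\{\phi_t(i):i\in X\}$, and let $P_X$ be the orthogonal projection onto it. Define
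$$\rho_t(X,Y)=\|P_XP_Y\|=\max\{\langle u,v\rangle: u\in V_t(X),\ v\in V_t(Y),\ \|u\|,\|v\|\le1\}.$$
Then $\sigma_1=\rho_1(A,Q)$, and $\rho_t(X,Y)=0$ if either set is empty. Since $\rho_t$ depends only on inner products, we may take $\phi_{h+t}=\phi_h\otimes\phi_t$. Within a tensor factor, $\Pi_i$ denotes the projection onto the vector representing $i$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $F_k$ be finitely many positive semidefinite operators on $\mathcal H_h$ with sum $I$. Let $X_k$ and $Y_k$ consist of the elements $i$ of $X$ and $Y$, respectively, with $F_k\phi_h(i)\ne0$. If $c_k\ge\rho_t(X_k,Y_k)$ for all $k$, then*
$$\rho_{h+t}(X,Y)\le\Big\|\sum_kc_kF_k\Big\|.$$

*Proof.* Take unit vectors $u\in V_{h+t}(X)$ and $v\in V_{h+t}(Y)$. Put $u_k=(F_k^{1/2}\otimes I)u$, and define $v_k$ likewise. Then $u_k\in\mathcal H_h\otimes V_t(X_k)$ and $v_k\in\mathcal H_h\otimes V_t(Y_k)$. Hence
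$$\langle u,v\rangle=\sum_k\langle u_k,v_k\rangle\le\sum_kc_k\|u_k\|\|v_k\|\le\Big(\sum_kc_k\|u_k\|^2\Big)^{1/2}\Big(\sum_kc_k\|v_k\|^2\Big)^{1/2}.$$
Each of the last two sums is at most $\|\sum_kc_kF_k\|$. ∎

Let $h=1/N$, $p=(1-e^{-\lambda h/2})/2$ and $b_r(k)=\Pr[\mathrm{Bin}(r,p)<k]$. We show by induction on $r$ that
$$\rho_{rh}(X,Y)\le b_r(|X|+|Y|-1)\qquad\text{for all }X\subseteq A,\ Y\subseteq Q.$$
This is clear if either set is empty or if $r=0$. For the step from $r$ to $r+1$, pick $a\in X$ and $q\in Y$, and put $k=|X|+|Y|-1$. Apply Lemma 1 with
$$F_0=\tfrac12(\Pi_a+\Pi_q),\qquad F_1=\tfrac12(I-\Pi_a),\qquad F_2=\tfrac12(I-\Pi_q),$$
and with $c_0=b_r(k)$ and $c_1=c_2=b_r(k-1)$. Since $\|F_0\|=(1+s_{aq}^h)/2\le1-p$, we obtain
$$\rho_{(r+1)h}(X,Y)\le b_r(k-1)+(1-p)\big(b_r(k)-b_r(k-1)\big)=b_{r+1}(k).$$

Now take $r=N\to\infty$, so that $Np\to\lambda/4$. This gives $1-\sigma_1^2\ge1-\sigma_1\ge e^{-L(\lambda)}$. The sum in (1) has $\min(B,m)$ terms, which gives the bound on $M$. ∎

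The estimate $\Pr[\mathrm{Poisson}(\mu)\ge n]\ge e^{-\mu}(\mu/n)^n$ shows that
$$L(\lambda)\le\lambda/4+n\log(4n/\lambda),\qquad n=B+m-1.\tag{3}$$

### A.2 Lemmas for Theorem 2

Define
$$g(x,y)=\frac{(1-x)(1-y)}{1-xy},\qquad T_i(x)=\Pi_i+x(I-\Pi_i).$$
Note that $T_i(x)^{-1}=T_i(1/x)$. For $x,y\in(0,1)$,
$$0<g\le\min(1-x,1-y),\qquad \partial_yg=-\frac{(1-x)^2}{(1-xy)^2}\in[-1,0].\tag{4}$$

**Lemma 2.** *Let $\lambda>\lambda_*$ and $R=\sqrt\lambda$. The function*
$$f(x,y)=\lambda g(x,y)+B\log x+m\log y$$
*attains its maximum on $(0,1)^2$. The maximum equals $J(B,m,\lambda)$ and is at least $(R-\sqrt{\lambda_*})^2$. At a maximizer, the positive numbers $a=\frac{R(1-y)}{1-xy}$ and $b=\frac{R(1-x)}{1-xy}$ satisfy*
$$B=xa^2,\qquad m=yb^2,\qquad a=R-m/b,\qquad b=R-B/a.\tag{5}$$

*Proof.* Put $\tau=R-\sqrt{\lambda_*}$, and consider $x=(1+\tau/\sqrt B)^{-1}$ and $y=(1+\tau/\sqrt m)^{-1}$. At this point,
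$$\frac1g=\frac1{1-x}+\frac1{1-y}-1=\frac R\tau,\qquad f\ge\tau R-\tau\sqrt B-\tau\sqrt m=\tau^2.$$
By (4), the set $\{f\ge\tau^2\}$ is a compact subset of the open square. So the maximum is attained.

The stationarity equations are the first two identities in (5). The other two follow from $a+yb=b+xa=R$. These identities also give
$$\lambda=(a+yb)(b+xa)=ab+B+m+\frac{Bm}{ab},\qquad \lambda g=ab(1-xy)=ab-\frac{Bm}{ab}.$$
Therefore $\lambda g=\sqrt{(\lambda-B-m)^2-4Bm}$ at a maximizer.

The function $\lambda\mapsto\max f$ is convex, and this value of $g$ is a subgradient. It is continuous in $\lambda$, so it is the derivative. Finally, $0\le\max f\le\lambda g\to0$ as $\lambda\downarrow\lambda_*$. Integrating gives $\max f=J$. ∎

**Lemma 3.** *Let $\Pi_i,\Pi_j$ project onto unit vectors whose squared inner product is $1-p$. If $x,y>0$ and $xy<1$, then*
$$T_i(x)\preceq\big(1-p\,g(x,y)\big)\,T_j(1/y).$$

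*Proof.* Put $\mu_0=1-pg$. We must show that every eigenvalue of $T_j(y)^{1/2}T_i(x)T_j(y)^{1/2}$ is at most $\mu_0$. If $p=0$, this operator is $T_j(xy)$ and the claim is clear.

Suppose $p>0$. Since $(1-x)(1-y)\le(1-\sqrt{xy})^2$, we have $pg<1-\sqrt{xy}$, so $\mu_0>\sqrt{xy}$. On the orthogonal complement of the plane spanned by the two vectors, the eigenvalue is $xy<\mu_0$.

On that plane, the determinant is $xy$ and the trace is $1+xy-p(1-x)(1-y)$. The characteristic polynomial is therefore
$$(\mu-1)(\mu-xy)+pg(1-xy)\mu.$$
Its value at $\mu_0$ is $xy(pg)^2\ge0$, and its smaller root is at most $\sqrt{xy}<\mu_0$. So its larger root is at most $\mu_0$. ∎

The next construction is the sequential elimination of [8], written in terms of projections. Realize $\phi_t$ as $\phi_{t/N}^{\otimes N}$, and order a nonempty set $X$ as $i_1,\dots,i_k$. For $\omega\in\{0,1\}^N$, define
$$i(\omega,r)=i_{\min(k,\,1+\omega_1+\dots+\omega_{r-1})}.$$
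Let $E_\omega$ be the tensor product whose $r$th factor is $\Pi_{i(\omega,r)}$ if $\omega_r=0$, and $I-\Pi_{i(\omega,r)}$ if $\omega_r=1$. Write $|\omega|=\sum_r\omega_r$.

**Lemma 4.** *Let $0<x<1$.*

*(a) $P_X\preceq x^{-k}\sum_\omega x^{|\omega|}E_\omega$.*

*(b) Let $\Omega\subseteq\{0,1\}^N$ be nonempty, and suppose that $T_{i(\omega,r)}(x)\preceq D_r$ for all $\omega\in\Omega$ and all $r$. Then*
$$\sum_{\omega\in\Omega}x^{|\omega|}E_\omega\preceq D_1\otimes\dots\otimes D_N.$$

*Proof.* (a) The $E_\omega$ are mutually orthogonal projections, as one sees from the first position where two strings differ. Summing out the bits from last to first shows that they add up to $I$.

If $|\omega|\ge k$, then $E_\omega$ has a factor $I-\Pi_i$ for every $i\in X$, so it annihilates $V_t(X)$. Thus the projection $\sum_{|\omega|<k}E_\omega$ fixes $V_t(X)$ and dominates $P_X$. This implies (a).

(b) For a string $\pi$ of length $r-1$, let $G_\pi$ be the sum, over its extensions $\omega\in\Omega$, of $x^{\omega_r+\dots+\omega_N}$ times the tensor product of factors $r,\dots,N$ of $E_\omega$. If $\pi$ has no extension, then $G_\pi=0$. Otherwise
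$$G_\pi=\Pi_i\otimes G_{\pi0}+x(I-\Pi_i)\otimes G_{\pi1},$$
where $i=i(\omega,r)$ depends only on $\pi$. Backward induction on $r$ gives
$$G_\pi\preceq T_i(x)\otimes D_{r+1}\otimes\dots\otimes D_N\preceq D_r\otimes\dots\otimes D_N.$$
The empty string gives (b). ∎

### A.3 Proof of the upper bound in Theorem 2

Lemma 4 compares the adaptive construction for one set with a fixed tensor product. To handle two sets, we bound the projection for $Q$ by a sum of few tensor products. This is possible when $Q$ has few clusters. When it has many, we can discard queries at no cost in the exponent.

Note that $\lambda>\lambda_*\ge4$. Let $A,Q$ be $\lambda$-separated, fix $x,y\in(0,1)$, and put
$$g=g(x,y),\quad h=\lambda^{-1/3},\quad K=\lceil\lambda^{2/3}\rceil+2,\quad N=\lceil\lambda^2\rceil,\quad \mathcal E=12\lambda^{2/3}\log\lambda.$$
We claim that, for all $Y\subseteq Q$ and $0<t\le1$,
$$\rho_t(A,Y)^2\le e^{\mathcal E}\,x^{-B}y^{-|Y|}e^{-\lambda tg}.\tag{6}$$
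We use induction on $|Y|$, the empty case being trivial. Call two queries *far* if $s_{ij}^h<1/K$, and *near* otherwise.

**Case 1: $Y$ contains $K$ pairwise far queries.** By (4), $g\le\log(1/y)$. Since $K-2\ge\lambda h$,
$$y^{K-2}\le e^{-\lambda hg}.\tag{7}$$
If $t\le h$, the right side of (6) is therefore at least 1. So assume $t>h$.

Let $\Phi$ have the vectors $\phi_h(i)$ of these $K$ queries as its columns. The matrix $\Gamma=\Phi^\top\Phi$ is nonnegative and strictly diagonally dominant. Hence it is invertible, and
$$\Gamma=\sum_{i<j}\Gamma_{ij}(e_i+e_j)(e_i+e_j)^\top+\sum_i\Big(1-\sum_{j\ne i}\Gamma_{ij}\Big)e_ie_i^\top=\sum_{l\ge1}w_lw_l^\top,$$
where each $w_l$ has at most two nonzero coordinates. As in [9, 10], define
$$F_l=\Phi\Gamma^{-1}w_lw_l^\top\Gamma^{-1}\Phi^\top\quad(l\ge1),\qquad F_0=I-\Phi\Gamma^{-1}\Phi^\top.$$
These operators are positive semidefinite and sum to $I$. Each annihilates at least $K-2$ columns of $\Phi$. Lemma 1 and the induction hypothesis at time $t-h$ give
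$$\rho_t(A,Y)^2\le e^{\mathcal E}x^{-B}y^{-|Y|+K-2}e^{-\lambda(t-h)g}.$$
By (7), this implies (6).

**Case 2: $Y$ does not contain $K$ pairwise far queries.** Choose a maximal pairwise far subset of $Y$, and call its elements *centers*. There are at most $K-1$ of them. Assign each query to a near center, and order $Y$ cluster by cluster. We work with $N$ tensor factors, each of time $t/N$.

*Bounding $P_Y$.* Apply the elimination construction to $Y$. Let $\gamma(\omega)=(\gamma_1,\dots,\gamma_N)$ list the centers of $i(\omega,1),\dots,i(\omega,N)$. This sequence is determined by the position at which each cluster after the first is entered. Each such position lies in $\{2,\dots,N\}$ or is "never". So at most $N^{K-2}$ sequences $\gamma$ occur.

Put $y'=y+h(1-y)\in(y,1)$ and $Z_\gamma=\bigotimes_{r=1}^NT_{\gamma_r}(y')$. If $i$ is near $j$, then $1-s_{ij}^{2t/N}\le2\log K/(hN)$. Also,
$$-g(y,1/y')=\frac{(1-y)(1-y')}{y'-y}\le\frac1h .$$
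Lemma 3, with parameters $y$ and $1/y'$, gives $T_i(y)\preceq K^{2/(h^2N)}T_j(y')$. Apply Lemma 4(a), and then apply Lemma 4(b) to each set $\{\omega:\gamma(\omega)=\gamma\}$. We obtain
$$P_Y\preceq y^{-|Y|}K^{2/h^2}\sum_\gamma Z_\gamma.\tag{8}$$

*Bounding $P_A$.* For $a\in A$ and any center $j$, separation gives $1-s_{aj}^{2t/N}\ge p_0:=1-e^{-\lambda t/N}$. Put $g'=g(x,y')$. Lemma 3 gives $T_a(x)\preceq e^{-p_0g'}T_j(y')^{-1}$. Apply Lemma 4 to $A$, in any order, with $\Omega=\{0,1\}^N$. For every $\gamma$ this yields
$$P_A\preceq x^{-B}e^{-Np_0g'}Z_\gamma^{-1}.$$
We have $Np_0\ge\lambda t-\lambda^2/(2N)\ge\lambda t-\frac12$. By (4), we also have $0<g'\le1$ and $g'\ge g-h$. Therefore
$$\|P_AZ_\gamma P_A\|=\|Z_\gamma^{1/2}P_AZ_\gamma^{1/2}\|\le x^{-B}e^{-\lambda tg+\lambda h+1/2}.\tag{9}$$

*Combining the bounds.* Since $\rho_t(A,Y)^2=\|P_AP_YP_A\|$, inequalities (8) and (9) give (6) with $\mathcal E$ replaced by
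$$(K-2)\log N+2h^{-2}\log K+\big(\lambda h+\tfrac12\big).$$
For $\lambda\ge4$, we have $K-2\le2\lambda^{2/3}$, $N\le\lambda^3$ and $K\le\lambda^2$. The three terms are thus at most $6$, $4$ and $2$ times $\lambda^{2/3}\log\lambda$, respectively. This proves (6).

**From $\sigma_1$ to LOGDETMI.** Take $Y=Q$ and $t=1$ in (6), and optimize over $x,y$ using Lemma 2. This gives $\sigma_1^2\le e^{\mathcal E-J}$.

Put $\ell=-\log(1-\sigma_1^2)$ and $n=B+m-1$. Since $\lambda\ge B+m>n$, Theorem 1 and (3) give $\ell\le L(\lambda)\le L(n)\le2n$. The inequality $\ell\le e^\ell-1$ rearranges to $\ell\le(1+\ell)\sigma_1^2$, so $\ell\le2\lambda\sigma_1^2$. Finally, $\min(B,m)\le\lambda/4$, and hence
$$I_F(A;Q)\le\min(B,m)\,\ell\le\lambda^2e^{\mathcal E-J}\le\exp\big(-J+14\lambda^{2/3}\log\lambda\big).\qquad∎$$

### A.4 Proof of the lower bound in Theorem 2

Let $R=\sqrt\lambda$. For the Gaussian kernel on the line and $\tau>0$, consider the $\lambda$-separated sets
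$$A_\tau=\{-\tau,\dots,-B\tau\},\qquad Q_\tau=\{R+\tau,\dots,R+m\tau\}.\tag{10}$$
The kernel has the smooth feature map $\phi(z)=e^{-z^2/2}(z^k/\sqrt{k!})_{k\ge0}\in\ell^2$. Set $\psi_c(z)=e^{z^2/2}\phi(c+z)$. Then
$$\langle\psi_c(z),\psi_c(w)\rangle=e^{zw},\qquad\langle\psi_0(z),\psi_R(-w)\rangle=e^{-\lambda/2}e^{Rz+Rw-zw}.$$
In particular, $\|\psi_c^{(k)}(0)\|^2=k!$. Define $H_{k,l}$ and $c_k$ by
$$e^{Rz+Rw-zw}=\sum_{k,l\ge0}H_{k,l}\frac{z^kw^l}{k!\,l!},\qquad c_k=\frac{e^{-\lambda}H_{k,m-1}^2}{k!\,(m-1)!}.$$
By taking finite differences, we find vectors in the spans of $A_\tau$ and $Q_\tau$ that converge to $\psi_0^{(B-1)}(0)$ and $\psi_R^{(m-1)}(0)$ as $\tau\to0$. The squared cosine between these limits is $c_{B-1}$. Since $I_F\ge\sigma_1^2$, we get $M\ge c_{B-1}$.

We bound $c_{B-1}$ by the ratio induction used for matching polynomials in [14]. Differentiating the generating function gives
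$$H_{k,l}=RH_{k-1,l}-lH_{k-1,l-1}\quad(k\ge1),\qquad H_{k,l}=RH_{k,l-1}-kH_{k-1,l-1}\quad(l\ge1).$$
Write $J_i=J(i,m,\lambda)$. Fix $1\le i<B$, and let $x,y,a,b$ be given by Lemma 2 with $i$ in place of $B$. We claim that, for $0\le k\le i$ and $0\le l\le m$,
$$H_{k,l}>0,\qquad H_{k,l}\ge aH_{k-1,l}\ \ (k\ge1),\qquad H_{k,l}\ge bH_{k,l-1}\ \ (l\ge1).$$
We have $H_{0,0}=1$. By induction on $k+l$, the first recurrence and (5) give $H_{k,l}\ge(R-m/b)H_{k-1,l}=aH_{k-1,l}$. The second recurrence gives the other inequality in the same way. This proves the claim.

It follows that $c_i/c_{i-1}\ge a^2/i=1/x$. Evaluating the function of Lemma 2 for $i+1$ at the same point $(x,y)$ gives $J_{i+1}\ge J_i+\log x$. Hence $c_ie^{J_{i+1}}\ge c_{i-1}e^{J_i}$, and so
$$c_{B-1}e^{J_B}\ge c_0e^{J_1}.$$
Here $c_0=e^{-\lambda}\lambda^{m-1}/(m-1)!$. Taking $(x,y)=(1/\lambda,m/\lambda)$ in Lemma 2 and using $g\ge(1-x)(1-y)$, we get
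$$J_1\ge\lambda-1-m-\log\lambda+m\log(m/\lambda).$$
Since $(m-1)!\le e\,m^me^{-m}$, we conclude that $c_0e^{J_1}\ge e^{-2}\lambda^{-2}$. This proves the lower bound. The last assertion of Theorem 2 is part of Lemma 2. ∎

### A.5 Proof of Theorem 3

The following limit is the calculation behind Theorems 1.5 and 1.15 of [11]. We give a short derivation in our notation.

**Lemma 5.** *For the Gaussian kernel on the line, let $k$ distinct points $A$ tend to $0$, and let $m$ distinct points $Q$ tend to $\sqrt\lambda$. Then $I_F(A;Q)\to W(k,m,\lambda)$.*

*Proof.* Put $\nu_n=\prod_{j=0}^{n-1}j!$. The Harish-Chandra–Itzykson–Zuber formula [15] gives
$$\det\big(e^{-(z_i-z_j)^2/2}\big)_{i,j\le n}=\frac{\prod_{i<j}(z_i-z_j)^2}{\nu_n}\ \mathbb E\,e^{-\|D-UDU^*\|_F^2/2},$$
where $D=\mathrm{diag}(z_i)$ and $U$ is a Haar unitary matrix. Applying this to the three determinants in (1), we obtain
$$e^{-I_F(A;Q)}\ \longrightarrow\ \frac{\nu_k\nu_m}{\nu_{k+m}}\,\lambda^{km}\,\mathbb E\,e^{-\lambda\|Z\|_F^2},$$
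where $Z$ is a $k\times m$ block of a Haar unitary matrix of order $k+m$.

In order $n\ge k+m$, such a block has density proportional to $\det(I-Z^*Z)^{n-k-m}$ on $\{\|Z\|\le1\}$ [16]. So here $Z$ is uniform on that ball, whose volume is $\pi^{km}\nu_k\nu_m/\nu_{k+m}$ [17]. The limit therefore equals
$$(\lambda/\pi)^{km}\int_{\|Z\|\le1}e^{-\lambda\|Z\|_F^2}\,dZ=\Pr[\|G\|^2\le\lambda].\qquad∎$$

Applying Lemma 5 to (10) gives $M\ge W$. Theorem 2 of Ledoux and Rider [18] implies that, for an absolute constant $C'$,
$$\Pr\big[\|G\|^2\le(1-\varepsilon)\lambda_*\big]\le C'e^{-\varepsilon^3Bm/C'}.$$
This gives the lower bound on $W$.

For the upper bound, note that $\lambda\le\lambda_*\le2(B+m)$. So (3) gives $L(\lambda)\le2(B+m)\log(4(B+m)/\lambda)$. Now apply Theorem 1 together with $\min(B,m)(B+m)\le2Bm$. ∎

### A.6 Proof of Theorem 4

Adding an instance with zero similarity to all others preserves both admissibility and $I_F$. So $M$ is nondecreasing in $B$ and $m$.

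The space $V_1(A\cap\mathcal U)$ has codimension $\chi$ in $V_1(A)$. By interlacing of singular values, $\sigma_{\chi+k}(A,Q)\le\sigma_k(A\cap\mathcal U,Q)$ for all $k\ge1$, where missing values are zero. The sets $A,Q$ are $\lambda_2$-separated, so Theorem 1 bounds each of the first $\chi$ terms in (1). Thus
$$I_F(A;Q)\le\chi L(\lambda_2)+I_F(A\cap\mathcal U;Q)\le\chi L(\lambda_2)+M(B,m,\lambda_1),\tag{11}$$
which is (2). For the remaining parts, put $\ell_\alpha=-\log(1-\alpha^2)$.

(a) A subset with $\chi\ge1$ has $\sigma_1\ge\alpha$, so its score is at least $\ell_\alpha$. By Theorem 2, a subset with $\chi=0$ has score at most
$$\exp\Big(-\big(1-(1+\varepsilon)^{-1/2}\big)^2\lambda_1+14\lambda_1^{2/3}\log\lambda_1\Big).$$
Since $\lambda_1\ge n_0$, this is less than $\ell_\alpha$ when $n_0$ is large.

(b) Put $\lambda=(1-\varepsilon)\lambda_*$ and $W_k=W(k,m,\lambda)$, with $W_0=0$. By Theorem 3, for large $n_0$ we have $W_B>B\ell_\alpha$. We may also assume $e^{-\lambda/2}\le\alpha$.

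Place $\mathcal U=A_\tau$ and $Q=Q_\tau$ from (10) on the first axis of $\mathbb R\times\mathbb R^B$. Fix $q\in Q$, choose $r>0$ with $e^{-r^2/2}=\alpha$, and let
$$\mathcal T=\{(q,re_k):1\le k\le B\}.$$
Each targeted instance has maximum query similarity exactly $\alpha$. Their feature vectors can be written as $\alpha\phi(q)+\sqrt{1-\alpha^2}\,\xi_k$, where the $\xi_k$ are orthonormal and orthogonal to the features of the axis.

Adding a targeted instance $v$ to a set $A'$ not containing it increases the score by
$$\log\frac{\operatorname{dist}^2(\phi(v),V_1(A'))}{\operatorname{dist}^2(\phi(v),V_1(A'\cup Q))}\le\log\frac1{1-\alpha^2}=\ell_\alpha.$$
By Lemma 5, as $\tau\to0$, a $B$-subset with $\chi$ targeted instances scores at most $W_{B-\chi}+\chi\ell_\alpha+o(1)$. The subset $\mathcal U$ scores $W_B+o(1)$.

To compare these scores, we show that $W_k\le(k/B)W_B$ for $1\le k\le B$. Finner's inequality [19] states that $\mathbb E\prod_lf_l\le\prod_l(\mathbb Ef_l^k)^{1/k}$ for nonnegative functions of independent variables, provided that each variable enters at most $k$ of the functions. For $l=1,\dots,B$, let $f_l$ indicate that rows $l,\dots,l+k-1$ of $G$, taken cyclically, form a matrix of squared norm at most $\lambda$. The event $\|G\|^2\le\lambda$ implies all of these events. Hence $e^{-W_B}\le e^{-(B/k)W_k}$, as required.

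For $\chi\ge1$, it follows that
$$W_{B-\chi}+\chi\ell_\alpha\le W_B-\chi\,(W_B/B-\ell_\alpha)<W_B.$$
There are finitely many subsets, so $\mathcal U$ is the unique optimum for all sufficiently small $\tau$. ∎

## Appendix B: Proofs of Query Coverage

*Proof of Theorem 5.* Let $k$ be the number of queries $i$ with $\max_{j\in A}s_{ij}>e^{-\lambda/2}$. The other queries are $\lambda$-separated from $A$. The argument for (11), with the two sets exchanged, gives
$$I_F(A;Q)\le kL(\lambda_2)+M(B,m,\lambda).$$
The theorem follows because $\delta^Q_{\rm avg}\ge ke^{-\lambda/2}/m$. ∎

*Proof of Theorem 6.* Fix $\varepsilon\in(0,1)$. By Theorem 2, $M(B,m,(1+\varepsilon)\lambda_*)<c$ when $B+m$ is large. Every configuration with score at least $c$ then has a cross similarity greater than $e^{-(1+\varepsilon)\lambda_*/2}$.

By Theorem 3, $M(B,m,(1-\varepsilon)\lambda_*)>c$ when $B+m$ is large, because $Bm\ge B+m-1$. So some configuration with score at least $c$ has all cross similarities at most $e^{-(1-\varepsilon)\lambda_*/2}$. Therefore
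$$\frac1m\,e^{-(1+\varepsilon)\lambda_*/2}\le\delta_*(B,m)\le e^{-(1-\varepsilon)\lambda_*/2}.$$
Since $\log m=o(\lambda_*)$ and $\varepsilon$ is arbitrary, the result follows. ∎

## Appendix C: Additional Details

**Positive definiteness is not enough.** Fix $\beta\in(0,1)$ and use inner products as similarities. Take the single query $e_2$ and, for small $\tau>0$,
$$A=\big\{e_1,\ \sqrt{1-\beta^2-\tau^2}\,e_1+\beta e_2+\tau e_3\big\}.$$
The similarity matrix is positive definite with entries in $[0,1]$, and the cross similarities are $0$ and $\beta$. However, $I_F(A;Q)=\log(1+\beta^2/\tau^2)$, which is unbounded as $\tau\to0$.

**Ridge regularization.** For $\zeta>0$, the matrices $S+\zeta I$ and $(S+\zeta I)/(1+\zeta)$ give the same value in (1). The latter is the entrywise product of $S$ with the matrix that has unit diagonal and all other entries equal to $1/(1+\zeta)$. Both factors are infinitely divisible, so the product is admissible and our upper bounds apply. If the cross similarities of $S$ are at most $\beta$, the definition of canonical correlation also gives $\sigma_1\le\beta\sqrt{Bm}/\zeta$. This elementary bound is stronger at large sizes when $\zeta$ is fixed, but it becomes vacuous as $\zeta\to0$.

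**The parameter $\eta$.** The version of LOGDETMI in [2] multiplies the cross similarities by $\eta$. This replaces $\sigma_k$ by $\eta\sigma_k$ in (1). For $0\le\eta\le1$ the score can only decrease, so our upper bounds on the score, inequality (2) and Theorem 5 remain valid.
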